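# Convex Hulls of Mixed-Integer Points in Closed Convex Semialgebraic Sets: Closedness Is Undecidable, Polyhedrality Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be the set of mixed-integer points in a closed convex semialgebraic set $K$ with rational data. We study which conclusions of Meyer's theorem can be tested algorithmically for $\operatorname{conv}(S)$. We first show that closedness of $\operatorname{conv}(S)$ is undecidable, even in fixed dimension and when $K$ is given by linear constraints and two second-order cone constraints. With more cones, one continuous variable suffices. Both thresholds are sharp: for second-order cone sets, closedness is decidable if there is one cone or no continuous variable. We then show that, for every $K$ as above, it is decidable whether $\operatorname{conv}(S)$ is a polyhedron. If $K$ contains no line, one can also decide whether the closure of $\operatorname{conv}(S)$ has any finite description by polynomial inequalities, and compute one if it does. For second-order cone sets and spectrahedra containing no line, this yields a conic extended formulation of the closed hull whenever one exists.

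## 1 Introduction

Much of integer programming rests on replacing a feasible region by its convex hull. For a rational polyhedron, Meyer's theorem [12] justifies this step. The hull of the mixed-integer points is closed and is generated by finitely many points and rays.

Both conclusions can fail for nonlinear convex sets, even with rational data. For pure integer sets, Dey and Morán [4] characterized closedness of the hull. They also characterized polyhedrality when the set has an interior integer point. Their closedness conditions involve all the integer points of the set, so it is not clear whether they can be checked. Morán and Dey [13] later gave a polynomial-time closedness test for mixed-integer sets defined by a single second-order cone constraint. For pure integer intersections of such sets they obtained sufficient conditions. Khachiyan and Porkolab [9] proved that integer feasibility is decidable for all convex semialgebraic sets. Thus Jeroslow's undecidability theorem for nonconvex quadratic constraints [8] has no direct convex counterpart, and one might expect a general closedness test.

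This leaves two questions about a convex mixed-integer set with rational data. Can one tell whether its hull is closed? Can one tell whether the hull has a finite description, and find it? The two parts of the paper give opposite answers.

Section 2 concerns closedness. For rational second-order cone sets with arbitrary linear constraints, we give an algorithm when there is one cone or no continuous variable (Theorem 2.1). We then prove that no algorithm exists for two cones, for one continuous variable, or for pure integer sets defined by a linear matrix inequality (Theorem 2.2).

Section 3 concerns finite descriptions. For a closed convex semialgebraic set with rational data and no lines, we decide whether the closed hull is semialgebraic. If it is, we compute a description of the same form as Meyer's (Theorem 3.1). Consequently, polyhedrality of the mixed-integer hull is decidable with no assumption on lines or interior points (Corollary 3.1). Conic representability of the closed hull is decidable for second-order cone sets and spectrahedra without lines (Corollary 3.2).

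Section 4 discusses the limits of these results.

## 2 Closedness of $\operatorname{conv}(S)$

Throughout, $K\subseteq\mathbb R^n\times\mathbb R^p$ is closed and convex, and $\pi$ is the projection onto $\mathbb R^n$. We write
$$S=K\cap(\mathbb Z^n\times\mathbb R^p),\qquad H=\overline{\operatorname{conv}}(S),\qquad C=\operatorname{rec.cone}(H),\qquad L=\operatorname{lin.space}(H).$$
Statements involving $C$ or $L$ assume $S\ne\emptyset$. For $A\subseteq\mathbb R^n$, put $K_A=K\cap\pi^{-1}(A)$ and $S_A=S\cap\pi^{-1}(A)$. A *lattice flat* is the affine hull of a nonempty subset of $\mathbb Z^n$. The smallest rational linear subspace containing a vector or a set $T$ is denoted by $\operatorname{rat}(T)$.

For $z\in K$, let
$$D_K(z)=\{v\mid z\pm\epsilon v\in K\text{ for some }\epsilon>0\}.$$
This is the linear space parallel to the minimal face containing $z$. It satisfies $D_{K\cap K'}=D_K\cap D_{K'}$. If $z$ is a convex combination of points $z_i\in K$ with positive weights, then $z_i-z\in D_K(z)$ and $D_K(z_i)\subseteq D_K(z)$.

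A set, or a family of sets, is *$\mathbb Q$-semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. We use the following standard facts [1, 2].

- Quantifier elimination is effective, and dimension is a first-order property. We set $\dim\emptyset=-1$.
- A point with algebraic coordinates can be found in any nonempty $\mathbb Q$-semialgebraic set.
- The domain of a semialgebraic map is a finite union of connected analytic cells on which the map is analytic.
- A semialgebraic set of dimension $m\ge0$ cannot be covered by countably many semialgebraic sets of smaller dimension.

A *rational second-order cone set with $k$ cones* is a set $\{z\in P\mid A_iz-b_i\in\mathbb L_i,\ i=1,\dots,k\}$. Here $P$ is a rational polyhedron, $A_i$ and $b_i$ are rational, and each $\mathbb L_i$ is a Lorentz cone $\{(w_0,w')\mid\|w'\|\le w_0\}$.

**Example 2.1.** Two small sets show how irrational faces arise from rational data.

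1. Let $K=\{(h,j)\mid\|(h,h)\|\le j\}$, with both variables integer. The open half-line from the apex in direction $(1,\sqrt2)$ lies in $H$ but misses $\operatorname{conv}(S)$. Compare [4, Example 2.1].
2. Let $K=\{(h,j,\eta)\mid h\ge1,\ \|(h,h)\|\le j+\eta,\ \eta^2\le2\}$, with only $\eta$ continuous. The apex is now infeasible. Still, the open half-line from $(1,0,\sqrt2)$ in direction $(1,\sqrt2,0)$ lies in $H$ and misses $\operatorname{conv}(S)$. This failure needs both nonlinear constraints to be tight at once, which is a nonconvex condition.

### 2.1 A criterion for closedness

**Definition 2.1.** A pair $(u,r)$ with $u\in S$ and $r\in\operatorname{rec.cone}(K)$ is *defective* if $\operatorname{rat}(\pi r)\not\subseteq\pi D_K(u+r)$.

Since $r\in D_K(u+r)$, the pair is not defective if $\pi r$ is a multiple of a rational vector, or if $\pi D_K(u+r)$ is a rational subspace. We need the following mixed-integer form of the criteria in [4, Theorems 2.1, 2.3 and 2.6]; see also [13].

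**Proposition 2.1.** *The set $\operatorname{conv}(S)$ is closed if and only if $\pi L$ is rational and there is no defective pair $(u,r)$ with $r\in C$.*

The proof uses three lemmas. The first adapts [4, Lemma 2.10].

**Lemma 2.1.** *Let $u\in S$ and $r\in\operatorname{rec.cone}(K)$. If $(u,r)$ is defective, then $u+r\notin\operatorname{conv}(S)$. Otherwise $u+\mathbb R_+r\subseteq\operatorname{conv}(S)$, and hence $r\in C$.*

*Proof.* Put $D=D_K(u+r)$ and $V=\operatorname{rat}(\pi r)$. Suppose $u+r$ is a convex combination of points $u_i\in S$ with positive weights. Then $u_i-u\in D$, and $\pi r$ lies in the span of the integer vectors $\pi(u_i-u)$. Hence $V\subseteq\pi D$.

Conversely, suppose $V\subseteq\pi D$. Choose a linear map $\varphi:V\to D$ with $\pi\varphi=\mathrm{id}$. There is a ball $B\subseteq V$ about $0$ such that $u+tr+\varphi(B)\subseteq K$ for all $t\ge1$. Fix $T\ge1$. By Kronecker's theorem, the vectors $v\in V$ with $t\pi r+v\in\mathbb Z^n$ for some $t\ge T$ are dense in $V$. So $0$ is a convex combination of such vectors in $B$. The same combination of the points $u+tr+\varphi(v)\in S$ equals $u+t'r$ with $t'\ge T$. Since $T$ is arbitrary, the claim follows. □

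**Lemma 2.2.** *If $\pi L$ is rational, then $L$ has a linear complement $L'$ such that $S'=S\cap L'$ satisfies $\operatorname{conv}(S)=\operatorname{conv}(S')+L$. In particular, $H'=\overline{\operatorname{conv}}(S')=H\cap L'$ contains no line, and $H=H'+L$.*

*Proof.* After a unimodular change of coordinates, $\pi L=\mathbb R^k\times\{0\}$. Let $L'$ consist of the vectors that are orthogonal to $L\cap\ker\pi$ and whose first $k$ coordinates vanish. This is a complement of $L$, and both components of a mixed-integer point are mixed-integer. Since $K+L=K$, we get $S=S'+(L\cap(\mathbb Z^n\times\mathbb R^p))$. The second summand has convex hull $L$. □

**Lemma 2.3** ([7], [15, Theorem 18.5])**.** *Let $Z$ be a nonempty closed set such that $\overline{\operatorname{conv}}(Z)$ contains no line. The extreme points of $\overline{\operatorname{conv}}(Z)$ belong to $Z$, and $\overline{\operatorname{conv}}(Z)$ is the sum of their convex hull and its recession cone.*

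*Proof of Proposition 2.1.* Suppose $\operatorname{conv}(S)=H$. A minimal face of $H$ is a translate of $L$, and it is the convex hull of the points of $S$ in it. So $\pi L$ is rational. Also $S+C\subseteq\operatorname{conv}(S)$, so Lemma 2.1 excludes defective pairs with $r\in C$.

Conversely, Lemma 2.1 gives $S+C\subseteq\operatorname{conv}(S)$. Lemmas 2.2 and 2.3 then give $H\subseteq\operatorname{conv}(S)+C\subseteq\operatorname{conv}(S)$. □

### 2.2 Closedness with one cone or no continuous variable

**Theorem 2.1.** *Closedness of $\operatorname{conv}(S)$ is decidable for rational second-order cone sets with at most one cone. It is also decidable for those with any number of cones and $p=0$.*

We start from three known results. They will be used again in Section 3, as will Lemmas 2.7–2.9.

**Lemma 2.4** ([9])**.** *There is an algorithm that decides whether a convex $\mathbb Q$-semialgebraic set, not necessarily closed, contains an integer point, and finds one if it does.*

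Repeated application to intersections with open half-spaces also computes the affine hull of the integer points of such a set.

**Lemma 2.5** (Flatness; see [10])**.** *If $n\ge1$ and a full-dimensional convex subset of $\mathbb R^n$ has no interior integer point, then some nonzero integer linear function is bounded on it.*

**Lemma 2.6** ([14, Proposition 4.5])**.** *Suppose a convex set has a mixed-integer point in its interior. Then every linear function bounded above on its mixed-integer points is bounded above on the whole set.*

The next lemma uses the familiar recursion on flat directions, as in [9, 16].

**Lemma 2.7.** *Let $K$ be $\mathbb Q$-semialgebraic. One can compute lattice flats $A_1,\dots,A_s$ covering $\pi S$, with each $K_{A_i}$ nonempty, such that every linear function bounded above on $S$ is bounded above on every $K_{A_i}$. Consequently, $C$ is $\mathbb Q$-semialgebraic and computable. If $H$ contains no line, then $C=\sum_i\operatorname{rec.cone}(K_{A_i})$.*

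*Proof.* Process lattice flats $A$, starting with $\mathbb R^n$. Discard $A$ if $S_A=\emptyset$. Keep $A$ if $\pi K_A$ has an integer point in its interior relative to $A$. Both tests use Lemma 2.4.

In the remaining case, some integer linear function is nonconstant on $A$ and bounded on $\pi S_A$. This follows from Lemma 2.5 if $\pi K_A$ is full-dimensional in $A$, and otherwise from the fact that $\pi S_A$ lies in a smaller lattice flat. Find such a function and a bound by enumeration and Lemma 2.4. Replace $A$ by the finitely many corresponding slices. Dimensions decrease, so the process ends.

If $A$ is kept, the mixed-integer points of $\operatorname{aff}(K_A)$ form an affine copy of some $\mathbb Z^{\dim A}\times\mathbb R^q$, and one of them lies in $\operatorname{rel.int}(K_A)$. Lemma 2.6 gives the first assertion. Thus the same linear functions are bounded above on $H$ and on $\overline{\operatorname{conv}}(\bigcup_iK_{A_i})$. These sets therefore have the same recession cone [15, Corollary 14.2.1]. The last assertion follows from [15, Theorem 9.8]. □

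Rational hulls do not vary semialgebraically, but their generic values can be computed.

**Lemma 2.8.** *Let $\Psi(\theta)$, $\theta\in X$, be a $\mathbb Q$-semialgebraic family of linear subspaces of $\mathbb R^n$, where $\dim X=m\ge0$. One can compute finitely many $\mathbb Q$-semialgebraic sets $Y_j\subseteq X$ of dimension $m$ and rational subspaces $W_j$ such that:*

1. *$\dim(X\setminus\bigcup_jY_j)<m$;*
2. *$\operatorname{rat}\Psi(\theta)\subseteq W_j$ on $Y_j$, with equality outside a countable union of semialgebraic sets of dimension less than $m$.*

*Proof.* Start with $X'=X$. While $\dim X'=m$, choose a subspace $T$ of least dimension such that $Y=\{\theta\in X'\mid\Psi(\theta)\subseteq T\}$ has dimension $m$. This is a first-order requirement, so $T$ can be found with an algebraic basis. Expanding that basis in a rational basis of a number field gives generators of $W=\operatorname{rat}(T)$. Record $(Y,W)$ and remove $Y$ from $X'$.

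If $W'\subsetneq W$ is rational, then $\dim(W'\cap T)<\dim T$. By minimality, $\{\theta\in Y\mid\Psi(\theta)\subseteq W'\}$ has dimension less than $m$. This proves (2).

For termination, partition $X$ into finitely many connected analytic cells on which the orthogonal projector onto $\Psi$ is analytic. In each round, the inclusion $\Psi\subseteq T$ holds on an open part of some $m$-dimensional cell that has not yet been removed. It then holds on the entire cell, so what remains of that cell is removed. □

**Lemma 2.9.** *For $\mathbb Q$-semialgebraic families of linear subspaces $\Psi(\theta)$ and $\Phi(\theta)$, $\theta\in X$, it is decidable whether $\operatorname{rat}\Psi(\theta)\subseteq\Phi(\theta)$ for all $\theta$. In particular, given a $\mathbb Q$-semialgebraic $K$ and $x\in\mathbb Z^n$, it is decidable whether there is a defective pair $(u,r)$ with $\pi u=x$ and $r\in C$.*

*Proof.* If $X$ is empty, the answer is yes. Otherwise apply Lemma 2.8, and put $Z_j=\{\theta\in Y_j\mid W_j\not\subseteq\Phi(\theta)\}$. If some $Z_j$ has dimension $m$, it contains a point with $\operatorname{rat}\Psi(\theta)=W_j$, and the answer is no. Otherwise recurse on $(X\setminus\bigcup Y_j)\cup\bigcup Z_j$, which has smaller dimension. For the last assertion take $X=K_{\{x\}}\times C$. □

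The special role of the apex in the next lemma is familiar from Example 2.1(1) and from the single-cone case studied in [13].

**Lemma 2.10.** *Let $K=\{z\in P\mid Az-b\in\mathbb L\}$ be a rational second-order cone set with one cone. Let $u\in S$ and $r\in\operatorname{rec.cone}(K)$. If $Au\ne b$, then $\pi D_K(u+r)$ is rational.*

*Proof.* Let $Ez=f$ be the constraints of $P$ that are tight at $u+r$. They are also tight at $u$. If $Au-b+Ar\in\operatorname{int}\mathbb L$, then $D_K(u+r)=\ker E$. Otherwise $Au-b$ and $Ar$ lie on one extreme ray of $\mathbb L$, and
$$D_K(u+r)=\{v\mid Ev=0,\ Av=\lambda(Au-b)\text{ for some }\lambda\in\mathbb R\}.$$
Choose a rational $u'$ with $\pi u'=\pi u$ and $Eu'=f$. The substitution $v\mapsto v-\lambda(u-u')$ shows that replacing $u$ by $u'$ on the right does not change the image under $\pi$. That image is therefore rational. □

*Proof of Theorem 2.1.* We can test whether $S$ is empty, compute $C$ and $L$, and test whether $\pi L$ is rational. By Proposition 2.1, it remains to detect defective pairs with $r\in C$. With no cone there are none.

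Suppose there is one cone. Such a pair exists if and only if some face $F$ of $P$, with direction space $F_0$, has both of the following properties:

- $F$ contains a mixed-integer point $u$ with $Au=b$;
- some $r\in C\cap F_0$ satisfies $\operatorname{rat}(\pi r)\not\subseteq\pi\big(F_0\cap A^{-1}D_{\mathbb L}(Ar)\big)$.

For necessity, take the minimal face containing $u+r$ and use Lemma 2.10. For sufficiency, note that $u+r\in F$, so $D_P(u+r)\subseteq F_0$. The two properties are decided by Lemmas 2.4 and 2.9.

Now suppose $p=0$, so that $\pi$ is the identity. The space $D_K$ is the intersection of the corresponding spaces of the individual constraints. Hence a pair is defective for $K$ exactly when it is defective for one conic constraint. By Lemma 2.10, a defective pair with $r\in C$ exists if and only if, for some $i$, there are $u\in S$ with $A_iu=b_i$ and $r\in C$ with $\operatorname{rat}(r)\not\subseteq A_i^{-1}D_{\mathbb L_i}(A_ir)$. Lemmas 2.4 and 2.9 apply again. □

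### 2.3 Closedness with two cones or one continuous variable

**Theorem 2.2.** *Let $G\subseteq\mathbb N$ be recursively enumerable. Each of the following classes contains a computable sequence of sets $K_g$, $g\in\mathbb N$, lying in a space of fixed dimension and containing no line, such that the mixed-integer hull of $K_g$ is closed if and only if $g\notin G$:*

1. *rational second-order cone sets with two cones;*
2. *rational second-order cone sets with $p=1$;*
3. *sets defined by a rational linear matrix inequality, with $p=0$.*

*In particular, closedness is undecidable in each class.*

We need two normal forms for $G$. The second uses the standard device of storing a tuple in the digits of one number [11].

**Lemma 2.11.** *There are integer linear systems as follows, in which only the right-hand sides depend on $g$, and do so computably.*

1. *A system of equations $\Sigma_g$ in $a,b\in\mathbb R^m$ such that $g\in G$ if and only if $\Sigma_g$ has a solution with $a\in\mathbb Z_+^m$ and $b_i=a_i^2$ for all $i$.*
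2. *A system $E\alpha+F\beta=f_g$ such that $g\in G$ if and only if it has a solution $\alpha,\beta\in\mathbb Z_+^N$ satisfying the polynomial identity*
$$\Big(\sum_{k=1}^N\alpha_kX^k\Big)^2=\sum_{k=1}^N\beta_kX^k.\tag{1}$$
*This system includes the equations $\alpha_1=\alpha_2+\dots+\alpha_N$ and $\alpha_k=0$ for $k>N/2$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [11], membership of $g$ in $G$ is equivalent to solvability of a fixed polynomial equation, with parameter $g$, in nonnegative integers. Move negative terms to the other side, and introduce a variable for $g$ and for each intermediate sum and product. Replace each equation $c=ab$ by $s=a+b$ and $s^2=a^2+b^2+2c$. This gives the first system.

For the second, let $N=2^{m+1}$. Impose $\alpha_1=\sum_{k\ge2}\alpha_k$, and $\alpha_k=0$ unless $k\in\{1,2,4,\dots,2^m\}$. Since $2^j+2^l=2^{i+1}$ only for $j=l=i$, identity (1) gives $\beta_{2^{i+1}}=\alpha_{2^i}^2$. Now impose $\Sigma_g$ on $a_i=\alpha_{2^i}$ and $b_i=\beta_{2^{i+1}}$. □

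*Proof of Theorem 2.2, class 1.* The idea is that a half-line in the boundary of two cones forces two vectors $t$ and $q$ to be parallel, say $t=Mq$. This multiplies many variables by the same integer $M$, and so gives access to digits in base $M$.

Fix a rational $\delta\in(0,1/4]$ such that $(2N+3)\delta^2\le1$ and every row of $(E\ F)$ has $\ell_1$-norm at most $1/(4\delta)$. We use a continuous vector
$$q=(q_0,q'),\qquad q'=(e,y,w,s,\lambda_1,\dots,\lambda_N,\mu_1,\dots,\mu_N),$$
and set $\lambda_{N+1}=\mu_{N+1}=0$. Let $\Pi_g$ be the polytope
$$\begin{gathered}q_0=1,\qquad0\le s\le1,\qquad0\le e,y,w,\lambda_k,\mu_k\le\delta,\\ y\le\delta e,\qquad\mu_1\le e/8,\qquad\|E\lambda+F\mu-ef_g\|_\infty\le e/2.\end{gathered}$$
Put
$$\Delta(q)=y-ew+\lambda_1^2-\mu_1.$$
In the hyperplane $q_0=1$, the inequalities $\|q'\|^2\le1$ and $\|q'\|^2+\Delta(q)\le1$ define full-dimensional ellipsoids. Let $\Gamma_1$ and $\Gamma_2$ be the cones over them. Each has the form $\{v\mid\|Rv\|\le v_0\}$ with $R$ rational. To see this, complete squares and write each positive rational coefficient as a sum of four rational squares.

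Let $t$ be a second continuous vector, with coordinates indexed like those of $q$. The integer variables are $x\in\mathbb Z^{2N+3}$. Define $K_g$ by
$$\begin{gathered}q\in\Pi_g,\qquad t_0\ge1,\qquad t\in\Gamma_1,\qquad t+q\in\Gamma_2,\\ x=\big(t_0,\ t_e,\ t_y-w,\ (t_{\lambda_k}-\lambda_{k+1})_{k\le N},\ (t_{\mu_k}-\mu_{k+1})_{k\le N}\big).\end{gathered}\tag{2}$$
This set contains no line, and its recession directions have $q$-part zero.

One estimate serves in both directions. Suppose $e=1/M$, all $\lambda_k,\mu_k$ lie in $[0,\delta]$, and
$$\alpha_k=M\lambda_k-\lambda_{k+1},\qquad\beta_k=M\mu_k-\mu_{k+1}.\tag{3}$$
Then the choice of $\delta$ gives
$$\|M(E\lambda+F\mu-ef_g)-(E\alpha+F\beta-f_g)\|_\infty\le1/4.\tag{4}$$

**Claim 1: If the hull is not closed, then $g\in G$.**

By Proposition 2.1 there is a defective pair $(u,r)$. Write $u=(x,t,q)$, and let $v$ be the $t$-part of $r$. Then $0\ne v\in\Gamma_1\cap\Gamma_2$. Neither conic constraint is at its apex at $u$, since $t_0\ge1$.

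If $t+v\in\operatorname{int}\Gamma_1$ or $t+q+v\in\operatorname{int}\Gamma_2$, that constraint can be dropped without changing $D_{K_g}(u+r)$. Lemma 2.10 would then contradict defectiveness. So both points are on the respective boundaries. Since ellipsoids are strictly convex, both $t$ and $t+q$ are positive multiples of $v$. As $q_0=1$, it follows that
$$v=v_0q,\qquad t=Mq,\qquad q\in\operatorname{bd}\Gamma_1\cap\operatorname{bd}\Gamma_2,$$
where $M=t_0$ is a positive integer. In particular, $\Delta(q)=0$.

By (2), the numbers $Me$, $\zeta=My-w$, and $\alpha_k,\beta_k$ defined by (3) are integers. Thus $e$ is rational, and so are all $\lambda_k,\mu_k$, by downward induction on $k$. We have $\pi r=v_0(1,e,y,\lambda,\mu)$, so defectiveness forces $y$ to be irrational. The equation $\Delta(q)=0$ reads
$$y(1-eM)+e\zeta+\lambda_1^2-\mu_1=0.$$
Everything here except $y$ is rational. Hence $e=1/M$, and $M\ge4$. Now $My$ and $w$ both lie in $[0,\delta]$, so $\zeta=0$. Therefore $\lambda_1^2=\mu_1$.

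The integers $\alpha_k,\beta_k$ lie in $[-\delta,\delta M]$, so they are digits in base $M$. By (3),
$$\lambda_1=\sum_k\alpha_kM^{-k},\qquad\mu_1=\sum_k\beta_kM^{-k}.$$
By (4) and the definition of $\Pi_g$, the integer vector $E\alpha+F\beta-f_g$ has maximum norm at most $3/4$, so it vanishes. Next, $\alpha_1^2/M^2\le\lambda_1^2=\mu_1\le1/(8M)$. Hence each coefficient on the left of (1) is at most
$$\Big(\sum_k\alpha_k\Big)^2=4\alpha_1^2\le M/2.$$
Uniqueness of finite base-$M$ expansions now turns $\lambda_1^2=\mu_1$ into (1). So $g\in G$.

**Claim 2: If $g\in G$, then the hull is not closed.**

Take $\alpha,\beta$ as in Lemma 2.11 and a large integer $M$. Put $e=1/M$, and define $\lambda,\mu$ by (3). All these numbers are nonnegative and $O(1/M)$. Moreover $\mu_1=O(1/M^2)$, because $\beta_1=0$.

For $y\in[0,\delta/M]$, put $w=My$ and choose $s\in[0,1]$ with $\|q'\|=1$. Call the resulting point $q(y)$. For large $M$, the preceding bounds and (4) give $q(y)\in\Pi_g$. Identity (1) gives $\Delta(q(y))=0$, so $q(y)$ lies on the boundary of both cones.

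Let $r(y)$ be the recession direction of $K_g$ with $t$-part $q(y)$. Then $\pi r(y)=(1,e,y,\lambda,\mu)$. Taking $q=q(y)$ and $t=Mq(y)$ in (2) gives a mixed-integer point $u(y)$. For rational $y$, Lemma 2.1 gives $r(y)\in C$. By continuity, $r(y)\in C$ for all $y$.

Fix an irrational $y$, and let $(v_x,v_t,v_q)\in D_{K_g}(u(y)+r(y))$. The conic constraints force $v_t$ and $v_t+v_q$ to be multiples of $q(y)$. The zeroth coordinate of $v_q$ vanishes, so $v_q=0$. Thus $D_{K_g}(u(y)+r(y))=\mathbb Rr(y)$. Its image under $\pi$ is an irrational line, so the pair is defective. Proposition 2.1 proves the claim. □

*Proof of Theorem 2.2, classes 2 and 3.* Let $B_g$ be the set of solutions $(a,b)$ of $\Sigma_g$ with $a\ge0$ and $a_i^2\le b_i$ for all $i$. Put $\omega=\sum_i(b_i-a_i^2)$. This function is concave, and it is a nonnegative integer at integer points of $B_g$. It vanishes at one of them exactly when $g\in G$.

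A constraint $\|v\|^2\le\ell$ is the conic constraint $\|(2v,\ell-1)\|\le\ell+1$, which never reaches its apex. By Lemma 2.10, applied to each constraint separately, $D_{B_g}(u+r)$ is rational for all integer points $u\in B_g$ and recession directions $r$. In particular, the integer hull of $B_g$ is closed.

For class 2, add integer variables $h,j$ and a continuous variable $\eta$, subject to
$$h\ge1,\qquad0\le\eta\le3/2,\qquad\|(h,h)\|\le j+\eta,\qquad\eta^2\le2+\omega.$$
If $g\notin G$, the last constraint is redundant at mixed-integer points. The hull is then the product of the integer hull of $B_g$ and the hull of a one-cone set whose apex is infeasible. Both factors are closed. If $g\in G$, take $u\in S$ with $\omega=0$ and $(h,j,\eta)=(1,0,\sqrt2)$.

For class 3, add to $B_g$ integer variables $h,j\ge0$ subject to $\sqrt2h\le j+\omega$. This inequality is equivalent to
$$\begin{pmatrix}j+\sum b_i-h&h\\h&j+\sum b_i+h\end{pmatrix}\succeq\|a\|^2I.$$
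Taking Schur complements and diagonal blocks turns the whole system into one rational linear matrix inequality. If $g\notin G$, then $j+\omega$ is a positive integer at every $u\in S$. The new inequality is therefore strict at $u$, and hence at $u+r$ for every recession direction $r$. So $D_K(u+r)$ is rational and the hull is closed. If $g\in G$, take $u\in S$ with $\omega=h=j=0$.

In both constructions with $g\in G$, let $r$ have $(h,j)$-part $(1,\sqrt2)$ and all other coordinates zero. It is a limit of rational recession directions, so $r\in C$. At $u+r$, the tight quadratic constraints force every $v\in D_K(u+r)$ to vanish outside the coordinates $h,j$. The remaining tight constraint gives $v_j=\sqrt2v_h$. Since $\operatorname{rat}(\pi r)$ is the whole $(h,j)$-plane, the pair is defective. □

By Proposition 2.1 and Lemma 2.9, non-closedness is recursively enumerable for all $\mathbb Q$-semialgebraic $K$. Hence closedness is $\Pi^0_1$-complete in each of the three classes.

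## 3 Finite descriptions of $\overline{\operatorname{conv}}(S)$

For a nonlinear set, the hull may have a finite description without being a polyhedron. Whether it has one is not determined by the recession cone.

**Example 3.1.**

1. Let $K$ be the Lorentz cone in $\mathbb R^3$, with all variables integer. Then $H=K$, although $\operatorname{conv}(S)$ is not closed [4, Theorem 2.5]. If the apex is moved to a non-integer point, $H$ is no longer semialgebraic. We verify this after Lemma 3.4.
2. Let $K=\{(x,\eta)\mid x\ge0,\ x\eta\ge1\}$. This set meets the conditions of [4, Theorem 3.1], so its pure integer hull is a polyhedron. If $\eta$ is continuous, every point $(j,1/j)$ with $j$ a positive integer is a vertex of $H$.

**Theorem 3.1.** *Let $K$ be a closed convex $\mathbb Q$-semialgebraic set with $S\ne\emptyset$. Assume that $\pi L$ is rational, as is the case when $K$ contains no line. It is decidable whether $H$ is semialgebraic. If it is, one can compute $C$ and a finite set $Q\subseteq\pi S$ such that*
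$$H=\operatorname{conv}(K_Q)+C.\tag{5}$$

We record two consequences before turning to the proof.

**Corollary 3.1.** *For every closed convex $\mathbb Q$-semialgebraic set $K$, it is decidable whether $\operatorname{conv}(S)$ is both closed and semialgebraic, and whether it is a polyhedron.*

*Proof.* Assume $S\ne\emptyset$. If $\pi L$ is irrational, the hull is not closed. Otherwise apply Theorem 3.1. If $H$ is not semialgebraic, both answers are no. If (5) holds, then by Lemma 2.1 we have $\operatorname{conv}(S)=H$ exactly when there is no defective pair with $\pi u\in Q$ and $r\in C$. Lemma 2.9 decides this. Finally, $H$ is a polyhedron exactly when the set $H'$ of Lemma 2.2 has finitely many extreme points and its recession cone has finitely many extreme rays. These are dimension tests on semialgebraic sets. □

**Corollary 3.2.** *Let $K=\{z\mid Az-b\in\mathcal K\}$ contain no line, where $A,b$ are rational and $\mathcal K$ is a product of Lorentz cones and half-lines, or a positive semidefinite cone. Then $H$ has an extended formulation over cones of the same kind if and only if it is semialgebraic. This is decidable, and a rational formulation can be computed whenever one exists.*

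*Proof.* Projections of such conic sets are semialgebraic. Conversely, assume $S\ne\emptyset$ and take $Q$ from (5) and the flats $A_i$ from Lemma 2.7. As in disjunctive programming [3], $H$ consists of the sums $\sum_{x\in Q}z_x+\sum_ir_i$ such that, for some $\lambda\ge0$ with $\sum_x\lambda_x=1$,
$$Az_x-\lambda_xb\in\mathcal K,\qquad\pi z_x=\lambda_xx,\qquad Ar_i\in\mathcal K,\qquad\pi r_i\in A_i-A_i.$$
Terms with $\lambda_x=0$ add nothing new, because $\operatorname{rec.cone}(K)\cap\ker\pi\subseteq C$. □

### 3.1 Locating the points that improve a description

In this subsection $K$ is $\mathbb Q$-semialgebraic and $H$ contains no line. We write $\sigma_Z(d)=\sup_{z\in Z}\langle d,z\rangle$, and $C^*$ for the polar of $C$. For $c\in\mathbb R^n$, put $\hat c=(c,0)\in\mathbb R^n\times\mathbb R^p$.

**Lemma 3.1.** *The following are equivalent.*

1. *$H$ is semialgebraic.*
2. *Equation (5) holds for some finite $Q\subseteq\pi S$.*
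3. *$\sigma_S=\sigma_{K_Q}$ on $C^*$ for some finite $Q\subseteq\pi S$.*

*From a set as in (3) one can compute a set as in (2).*

*Proof.* If $H$ is semialgebraic, so is its set of extreme points. By Lemma 2.3, the image of that set under $\pi$ lies in $\mathbb Z^n$, so it is finite. This image satisfies (2). Clearly (2) implies (3). Under (3),
$$H=\{z\mid\langle d,z\rangle\le\sigma_{K_Q}(d)\text{ for all }d\in C^*\}.$$
This is a first-order description, from which the image of the extreme points can be computed. □

The next lemma permits recursion on faces.

**Lemma 3.2.** *Suppose $\langle c,x\rangle\le\gamma$ on $\pi S$, with equality somewhere. Let $A$ be the affine hull of the points of $\pi S$ where equality holds. If $H$ is semialgebraic, then so is $H_A=\overline{\operatorname{conv}}(S_A)$.*

*Proof.* Take $Q$ as in (5) and $z\in S_A$. Write $z=\sum_i\lambda_iu_i+r$, with positive convex weights, $u_i\in K_Q$ and $r\in C$. Since $\langle c,\pi r\rangle\le0$, every $u_i$ lies in $S_A$. Thus $\pi r$ is parallel to $A$, and $r\in\operatorname{rec.cone}(K_A)$.

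The point $z$ is a convex combination of the $u_i$ and $z+r$ with positive weights. So $z-u_i\in D_{K_A}(z)\subseteq D_{K_A}(z+r)$. Also $\pi r=\sum_i\lambda_i\pi(z-u_i)$, and the vectors $\pi(z-u_i)$ are integer. Hence $(z,r)$ is not defective for $K_A$, and Lemma 2.1 gives $r\in\operatorname{rec.cone}(H_A)$.

It follows that $H_A$ is the closure of $\operatorname{conv}(K_{Q\cap A})+\operatorname{rec.cone}(H_A)$. This set is semialgebraic by Lemma 2.7. □

Let $X_k=\{d\in C^*\mid\dim D_{C^*}(d)=k\}$. We shall treat the objectives in $X_0,X_1,\dots$ in that order. The reason is the following boundary comparison, which resembles the classical comparison principle for subgradients of convex functions.

**Lemma 3.3.** *Let $Q\subseteq\pi S$ be finite and nonempty, and suppose $\sigma_S=\sigma_{K_Q}$ on $X_j$ for all $j<k$. Let $d\in X_k$ and $\hat c\in D_{C^*}(d)\setminus C^*$. Then every $z\in S$ with $\langle d,z\rangle>\sigma_{K_Q}(d)$ satisfies*
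$$\langle c,\pi z\rangle<\max_{x\in Q}\langle c,x\rangle.$$

*Proof.* There is a largest $s$ with $d'=d+s\hat c\in C^*$, and $s>0$. We have $D_{C^*}(d')\subseteq D_{C^*}(d)$ and $\hat c\notin D_{C^*}(d')$. So $d'\in X_j$ for some $j<k$. Therefore
$$\langle d,z\rangle+s\langle c,\pi z\rangle\le\sigma_S(d')=\sigma_{K_Q}(d')\le\sigma_{K_Q}(d)+s\max_{x\in Q}\langle c,x\rangle.\qquad\square$$

For $d\in C^*$, let $U(d)$ be the largest rational subspace of $\{c\mid\hat c\in D_{C^*}(d)\}$. Lemma 3.3 will confine the improving points to finitely many translates of $U(d)^\perp$. On translates that pass through the interior, integrality can be dropped.

**Lemma 3.4.** *Suppose $\sigma_S(d)<\infty$. Let $A$ be an integer translate of $U(d)^\perp$ that meets $\operatorname{int}\operatorname{conv}(\pi S)$. Then $\sigma_{K_A}(d)\le\sigma_S(d)$.*

*Proof.* Put $\tau=\sigma_S(d)$, and suppose $z_0\in K_A$ has $\langle d,z_0\rangle>\tau$. The convex set
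$$F=\pi\{z\in K_A\mid\langle d,z\rangle>\tau\}$$
is full-dimensional in $A$ and has no integer point. Thus $\dim A\ge1$. By Lemma 2.5, there are $c\in\mathbb Z^n\setminus U(d)$ and $B$ such that $|\langle c,x-\pi z_0\rangle|\le B$ on $F$.

For $z\in H\cap\pi^{-1}(A)$, let
$$\lambda=\frac{\langle d,z_0\rangle-\tau}{2\langle d,z_0-z\rangle}\in(0,1/2].$$
Then $\pi(z_0+\lambda(z-z_0))\in F$. Hence
$$|\langle\hat c,z-z_0\rangle|\le T\langle d,z_0-z\rangle,\qquad T=\frac{2B}{\langle d,z_0\rangle-\tau}.$$
So both functions $Td\pm\hat c$ are bounded above on $H\cap\pi^{-1}(A)$.

The affine space $\pi^{-1}(A)$ meets $\operatorname{rel.int}(H)$, because $\pi(\operatorname{rel.int}H)=\operatorname{int}\operatorname{conv}(\pi S)$. By Lagrangian duality [15, Corollary 16.4.1], there are $c_\pm\in U(d)$ such that $Td\pm\hat c+\hat c_\pm$ are bounded above on $H$. These two vectors lie in $C^*$. For large $T'$ we also have $T'd-\hat c_\pm\in C^*$. Adding gives $(T+T')d\pm\hat c\in C^*$. Thus $\hat c\in D_{C^*}(d)$. Since $c$ is integer, $c\in U(d)$, a contradiction. □

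For the translated cone of Example 3.1, every irrational direction $d\in\operatorname{bd}C^*$ has $U(d)=\{0\}$, so $\sigma_S(d)=\sigma_K(d)$. A set $Q$ as in Lemma 3.1(3) would have to meet uncountably many boundary rays of $K$. These rays share only the non-integer apex, so no finite $Q$ exists.

### 3.2 Meeting a family of convex sets with finitely many integer points

The example suggests the remaining task. We must test whether finitely many integer points attain a whole family of continuous optima.

**Proposition 3.1.** *Let $F(d)$, $d\in Y$, be a $\mathbb Q$-semialgebraic family of convex subsets of $\mathbb R^n$, where $\dim Y=m\ge0$. It is decidable whether some finite $Q\subseteq\mathbb Z^n$ satisfies*
$$\dim\{d\in Y\mid F(d)\cap Q=\emptyset\}<m.\tag{6}$$
*Such a set can be computed if it exists.*

A positive answer can be found by enumeration. A negative answer will be certified by a limit of the family that contains no integer point. The first lemma lets us describe this limit with algebraic numbers.

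**Lemma 3.5.** *Let $E(\theta)$, $\theta\in\Theta$, be a $\mathbb Q$-semialgebraic family of convex subsets of $\mathbb R^n$. If some member has no integer point, then some member with algebraic parameter has no integer point.*

*Proof.* Let $E(\theta_0)\cap\mathbb Z^n=\emptyset$. Choose a transcendence basis among the coordinates of $\theta_0$. The other coordinates are values of $\mathbb Q$-semialgebraic functions of this basis. After reparametrizing, we may assume that the coordinates of $\theta_0\in\mathbb R^k$ are algebraically independent, with $k\ge1$. Every $\mathbb Q$-semialgebraic condition satisfied at $\theta_0$ then holds near $\theta_0$, and every $\mathbb Q$-semialgebraic function defined at $\theta_0$ is analytic near it.

Put $\Theta_x=\{\theta\mid x\in E(\theta)\}$. We claim that for every lattice flat $A$ there is an open ball $B$ about $\theta_0$ such that $B\cap\Theta_x$ has empty interior for all $x\in A\cap\mathbb Z^n$. We use induction on $\dim A$. If $A=\{x\}$, the claim follows from $\theta_0\notin\Theta_x$. Otherwise there are two cases.

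- **Case 1:** $E(\theta_0)\cap A$ is full-dimensional in $A$. By Lemma 2.5, some integer linear function that is nonconstant on $A$ is bounded in absolute value on this set by an integer. The same bound holds for $\theta$ near $\theta_0$. Apply the induction hypothesis to the finitely many slices of $A$ within this bound.

- **Case 2:** $E(\theta_0)\cap A$ is not full-dimensional in $A$. For $\theta$ in a ball about $\theta_0$, there is an affine function $h_\theta\not\equiv0$ on $A$ that vanishes on $E(\theta)\cap A$. Choose it $\mathbb Q$-semialgebraically, and shrink the ball so that it is analytic in $\theta$. If $x\in A$ and $\Theta_x$ has interior points in this ball, then $h_\theta(x)=0$ throughout the ball, so $h_{\theta_0}(x)=0$. The integer zeros of $h_{\theta_0}$ in $A$, if any, span a smaller lattice flat. Apply the induction hypothesis to it.

Take the ball $B$ for $A=\mathbb R^n$, small enough to lie in $\Theta$. All the sets $\Theta_x$, $x\in\mathbb Z^n$, are described by signs of rational polynomials of degree at most some $\ell$ independent of $x$. Choose distinct primes $p_1,\dots,p_k>\ell$, and let $\theta\in B$ be a rational translate of $(2^{1/p_1},\dots,2^{1/p_k})$. No nonzero rational polynomial of degree at most $\ell$ vanishes at $\theta$. Hence $\theta$ is an interior point of every $\Theta_x$ containing it. By the claim, it belongs to none of them. □

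To handle limits we use a result from model theory. A *tame pair* $(R^*,R)$ consists of real closed fields $R\subsetneq R^*$ such that every $R$-bounded element of $R^*$ is infinitesimally close to an element of $R$. Its language is that of ordered fields, with a predicate for $R$.

**Lemma 3.6** ([5, 6])**.** *The theory of tame pairs is complete, and hence decidable. Every subset of $R^l$ definable with parameters in a tame pair $(R^*,R)$ is semialgebraic over $R$.*

If no parameters are used, the subset is $\mathbb Q$-semialgebraic. Indeed, this holds in a pair whose small field is the field of real algebraic numbers, and completeness transfers it to all tame pairs.

*Proof of Proposition 3.1.* Let $\mathbb R^*$ be an $|\mathbb R|^+$-saturated real closed extension of $\mathbb R$. Then $(\mathbb R^*,\mathbb R)$ is a tame pair. Write $Y^*$ and $F^*(d)$ for the sets defined over $\mathbb R^*$ by the given formulas. The *trace* of $d\in Y^*$ is the convex set $F^*(d)\cap\mathbb R^n$. Call $d$ *stable* if, for some positive $\rho\in\mathbb R^*$, the points of $Y^*$ within distance $\rho$ of $d$ form a set of dimension $m$ and all have the same trace. This is a first-order property in the pair.

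A *certificate* is a convex $\mathbb Q$-semialgebraic set that has no integer point and is the trace of a stable point. By Lemmas 2.4 and 3.6, it is decidable whether a given set is a certificate. We show that a certificate exists exactly when no finite $Q$ satisfies (6). Enumerating sets $Q$ and certificates in parallel then proves the proposition.

Suppose a certificate exists, and let $Q\subseteq\mathbb Z^n$ be finite. By stability, $\{d\in Y^*\mid F^*(d)\cap Q=\emptyset\}$ has dimension $m$. The same holds over $\mathbb R$ by Tarski's transfer principle. So (6) fails.

Conversely, suppose (6) fails for every finite $Q$. By saturation there is $d\in Y^*$ with $F^*(d)\cap\mathbb Z^n=\emptyset$ that avoids the extension of every real semialgebraic set of dimension less than $m$. In particular, $Y^*$ has local dimension $m$ at $d$. For each $x\in\mathbb R^n$, the boundary of $\{d'\mid x\in F(d')\}$ relative to $Y$ has dimension less than $m$. So the truth of $x\in F^*(d')$ is constant within some distance $\rho_x>0$ of $d$. By saturation, the $\rho_x$ have a common positive lower bound. Thus $d$ is stable.

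By Lemma 3.6, the trace of $d$ is a member $E(\theta_0)$ of some $\mathbb Q$-semialgebraic family. The set $\Theta$ of real parameters $\theta$ for which $E(\theta)$ is the trace of a stable point is definable in the pair without parameters. It is therefore $\mathbb Q$-semialgebraic. All the members indexed by $\Theta$ are convex, and $E(\theta_0)$ has no integer point. Lemma 3.5 now supplies a certificate. □

### 3.3 The algorithm

*Proof of Theorem 3.1.* The complement $L'$ in Lemma 2.2 is computable, so we may assume that $H$ contains no line. We use induction on $\dim\operatorname{aff}(\pi S)$. Compute this affine hull and restrict $K$ to it. In lattice coordinates we may then assume $\operatorname{aff}(\pi S)=\mathbb R^n$. The case $n=0$ is trivial.

Compute $C$ and the sets $X_k$, and start with a one-point set $Q\subseteq\pi S$. For $k=0,1,\dots,n+p$, we either prove that $H$ is not semialgebraic or enlarge $Q$ until $\sigma_S=\sigma_{K_Q}$ on $X_k$. Enlarging $Q$ preserves the equalities already obtained. If all stages succeed, Lemma 3.1 completes the proof.

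At stage $k$ we maintain a $\mathbb Q$-semialgebraic set $X\subseteq X_k$ such that equality is known on $X_k\setminus X$. Initially $X=X_k$. It suffices to show how to decrease $m=\dim X\ge0$.

Apply Lemma 2.8 to $\Psi(d)=\{c\mid\hat c\in D_{C^*}(d)\}^\perp$, noting that $\operatorname{rat}\Psi(d)=U(d)^\perp$. Up to a set of smaller dimension, this covers $X$ by finitely many pieces $Y$. Each comes with a rational subspace $U$ such that $U\subseteq U(d)$ on $Y$, with equality outside countably many semialgebraic sets of dimension less than $m$. We treat each piece in three steps.

**Step 1: Reduction to finitely many flats.** Call $z\in S$ *improving* if $\langle d,z\rangle>\sigma_{K_Q}(d)$ for some $d\in Y$. Let $c$ range over an integer basis of $U$ and its negatives.

If $\hat c\notin C^*$, Lemma 3.3 bounds $\langle c,\pi z\rangle$ from above on the improving points. If $\hat c\in C^*$, use Lemma 2.7 either to bound $\hat c$ from above on $S$ or to find that $\sigma_S(\hat c)=\infty$. In the latter case Lemma 3.1(3) fails for every finite set, and we answer no.

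Otherwise we obtain finitely many integer translates $A=x_A+U^\perp$ that contain the images under $\pi$ of all improving points.

**Step 2: Flats that miss the interior.** By separation, exactly one of the following holds for each such $A$.

- (a) $A$ meets the interior of the convex hull of finitely many points of $\pi S$.
- (b) Some $c\in U\setminus\{0\}$ satisfies $\langle c,x-x_A\rangle\le0$ on $\pi S$.

In case (b), apply Lemma 3.5 to the sets $\pi K\cap\{x\mid\langle c,x-x_A\rangle>0\}$, $c\in U\setminus\{0\}$. It shows that $c$ can be taken algebraic. An algebraic $c$ can be checked by Lemma 2.4. A parallel search therefore determines which case holds.

In case (b), compute the affine hull $A'$ of the points of $\pi S$ with $\langle c,x-x_A\rangle=0$. Then $S_A\subseteq S_{A'}$. If $A'$ is empty, discard $A$. Otherwise $\dim A'<n$, and we run the algorithm on $K_{A'}$. If it answers no, so do we, by Lemma 3.2. If it returns a set $Q'$, add $Q'$ to $Q$. Since $\operatorname{rec.cone}(H_{A'})\subseteq C$, we then have $\sigma_{S_A}\le\sigma_{K_Q}$ on all of $C^*$.

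**Step 3: Flats that meet the interior.** For $d\in Y$, let $\tau(d)\in[-\infty,\infty]$ be the maximum of $\sigma_{K_A}(d)$ over the flats of type (a), with $\tau(d)=-\infty$ if there are none. Steps 1 and 2 give
$$\sigma_S(d)\le\max\{\sigma_{K_Q}(d),\tau(d)\}\qquad\text{for all }d\in Y.\tag{7}$$
Define
$$F(d)=\{x\in\pi K\mid\sigma_{K_{\{x\}}}(d)\ge\tau(d)\}.$$
This is a $\mathbb Q$-semialgebraic family, and its members are convex because $K$ is convex. Apply Proposition 3.1 to it.

Suppose $H$ is semialgebraic, and let $Q^\circ$ be as in Lemma 3.1(3). Whenever $U(d)=U$, we have
$$\tau(d)\le\sigma_S(d)=\sigma_{K_{Q^\circ}}(d).$$
The inequality is Lemma 3.4 if $\sigma_S(d)$ is finite, and is trivial otherwise. Thus $Q^\circ$ meets $F(d)$ for all such $d$. The semialgebraic set of $d\in Y$ for which it does not is covered by countably many semialgebraic sets of dimension less than $m$. Hence $Q^\circ$ satisfies (6). So if Proposition 3.1 answers no, we may answer no.

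If it returns a set $Q''$, add $Q''\cap\pi K$ to $Q$. For every $d$ with $F(d)\cap Q''\ne\emptyset$, we now have $\sigma_{K_Q}(d)\ge\tau(d)$. By (7), $\sigma_S(d)=\sigma_{K_Q}(d)$ for these $d$. The remaining points of $Y$ form a computable $\mathbb Q$-semialgebraic set of dimension less than $m$.

After all pieces have been treated, replace $X$ by the union of these remainders and the part of $X$ not covered by any piece. Its dimension is less than $m$, as required. □

## 4 Remarks

The closed instances in Theorem 2.2 are not recursively enumerable. Thus no system of finite, mechanically checkable certificates can establish closedness for all closed two-cone instances. This is consistent with Corollary 3.1, because once $H$ is semialgebraic only finitely many fibers need to be examined for defective pairs.

Our algorithms establish decidability only, and we give no bound on their running time. A bound on the size of the set $Q$ in (5) would be a quantitative nonlinear version of Meyer's theorem.

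Two cases are not settled here. The two-cone construction uses linear inequalities and several continuous variables, and we do not know whether closedness is decidable for two cones with no linear inequalities. Also, Theorem 3.1 does not decide whether $H$ is semialgebraic when $\pi L$ is irrational. In that case $\operatorname{conv}(S)$ is never closed.
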